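# Limits of on-line generalization in perceptrons and tree machines with arbitrary transfer functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the on-line learning curve can be improved by the choice of the teacher's transfer function. The teacher's noiseless binary output is a measurable function, known to the student, of $K$ relevant local fields, each fed by its own $N$ Gaussian inputs. The student keeps one weight vector per field, moves it along the current input, and uses the best output function. We consider $\alpha N$ examples and let $N\to\infty$ before $\alpha\to\infty$. For the standard machines, including the reversed-wedge perceptron, the optimal rules are known to give the error $\epsilon_g\simeq0.883K/\alpha$. We prove that for $K=1$ no transfer function has a smaller coefficient. For large $K$, however, the best coefficient is not proportional to the number of weights: the infimum of $\limsup\alpha\epsilon_g$ over transfer functions and rules is $(e+o(1))\ln K$. The upper bound comes from a simple perceptron whose output is reversed on small islands of arbitrarily small total probability. For every $K$ and $\eta>0$, a teacher of the same type can be learned off-line with error at most $(1+\eta)/\alpha$ at large $\alpha$.

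## I. INTRODUCTION

A learning curve records how the error of a student falls as examples accumulate. For a noiseless and realizable rule, the usual answer is a constant times the number of weights, divided by the number of examples [1]. The constant depends on how the examples are used. For the simple perceptron, the best off-line student, who may keep all examples, has the constant $0.442$ [2]. The optimal on-line rule of Kinouchi and Caticha, which uses each example for a single change of the weight vector, has the constant $0.883$ [3].

The latter number reappears for the tree committee machine [4] and the tree parity machine [5]. Inoue, Nishimori and Kabashima [6] studied the non-monotonic transfer function ${\rm sgn}[v(a-v)(a+v)]$. They found that the conventional algorithms are very sensitive to the width $a$ of the reversed wedge, while the optimized rule has the asymptotic constant $0.883$ regardless of $a$. The additional decision boundaries cause more errors and supply more information, in exactly the same proportion.

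These calculations concern particular machines. They leave open whether another arrangement of reversed regions could supply more information than it costs. The general results known to us do not settle this question. The formula proved by Barbier *et al.* [7] gives the off-line error of a given perceptron, but does not optimize over transfer functions. Gaussian isoperimetric theorems [8,9] show that, for a given mean output, a monotonic unit has the smallest error at a given overlap with the teacher. They do not say how many examples are needed to reach that overlap.

We answer the question for Gaussian inputs and $K$ relevant fields with non-overlapping receptive fields. The on-line rules are those of Refs. [3–6], with arbitrary weight functions. With $KN$ weights and $\alpha N$ examples, and with $N\to\infty$ taken first, we obtain the following results.

* For $K=1$, every measurable non-constant transfer function and every rule satisfy $\liminf\alpha\epsilon_g\ge0.883\ldots$. The constant found in Ref. [6] is thus the minimum over all transfer functions.
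* For large $K$, the infimum of $\limsup\alpha\epsilon_g$ is $(e+o(1))\ln K$ when the student's output function is optimized. The value $0.883K$ is beaten for every $K\ge52$.
* If examples may be stored, a suitable teacher has a coefficient at most $1+\eta$, for any $K$ and any $\eta>0$.

Section II defines the model and reduces the dynamics to two functions, the gain and the error. In Sec. III we compare these functions for $K=1$. In Sec. IV we construct the teachers with reversed islands. The matching on-line lower bound is derived in Sec. V, and Sec. VI summarizes the results and their limitations.

## II. THE MODEL AND ITS ORDER-PARAMETER DYNAMICS

An input consists of independent standard Gaussian vectors ${\bf x}_1,\dots,{\bf x}_K\in\mathbb R^N$. The teacher has unit weight vectors ${\bf B}_i$, local fields $v_i={\bf B}_i\cdot{\bf x}_i$ and output

$$y=T(v_1,\dots,v_K)\in\{-1,+1\}.\tag{1}$$

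The measurable function $T$ is independent of $N$ and $\alpha$, and is known to the student. We assume that every field is *relevant*: $T$ is not almost everywhere equal to a function of fewer fields. For $K=1$ this means that $T$ is not constant.

The student has vectors ${\bf J}_i$ with lengths $l_i$, fields $u_i={\bf J}_i\cdot{\bf x}_i/l_i$ and overlaps $R_i={\bf B}_i\cdot{\bf J}_i/l_i$. The $m$th example changes them according to

$${\bf J}_i^{m+1}={\bf J}_i^m+\frac1N f_i(\alpha,y,u)\,{\bf x}_i,\qquad\alpha=\frac mN.\tag{2}$$

Each weight function $f_i$ may depend on all $K$ student fields. In the limit $N\to\infty$ one obtains, as in Ref. [6],

$$\frac{dl_i}{d\alpha}=\Big\langle f_iu_i+\frac{f_i^2}{2l_i}\Big\rangle,\qquad
\frac{dR_i}{d\alpha}=\Big\langle\frac{(v_i-R_iu_i)f_i}{l_i}-\frac{R_if_i^2}{2l_i^2}\Big\rangle.\tag{3}$$

The brackets average over independent pairs $(u_i,v_i)$ of standard Gaussian variables with correlations $R_i$. By an *on-line rule* we mean weight functions together with a locally absolutely continuous solution of Eq. (3) for all $\alpha\ge0$, with $l_i>0$ and $|R_i(0)|<1$. A dependence of $f_i$ on the order parameters is included in its dependence on $\alpha$. Appendix A justifies the limit for a class containing the rules that we construct.

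It is convenient to write

$$\sigma_i=e^{-t_i}=\sqrt{1-R_i^2},\qquad h_i=R_iu_i,\qquad v_i=h_i+\sigma_iz_i,\tag{4}$$

where $z$ is standard Gaussian and independent of $u$. With $F_i=R_if_i/(l_i\sigma_i)$, Eq. (3) gives

$$\frac{dt_i}{d\alpha}=\Big\langle z_iF_i-\frac{F_i^2}2\Big\rangle\le\frac{g_i(\sigma)}2,\qquad
g_i(\sigma)\equiv\big\langle\,\mathbb E[z_i|y,h]^2\big\rangle\le1.\tag{5}$$

Equality in the first inequality holds for $F_i=\mathbb E[z_i|y,h]$, which is the optimal rule of Ref. [3]. We call $g_i$ the *gain*.

Let $p={\rm Prob}(y=+1|h)$ and $\Lambda(p)=\min(p,1-p)$. The smallest error of any output function of $u$ is

$$\epsilon(\sigma)=\langle\Lambda(p)\rangle,\tag{6}$$

and we set $\epsilon_g(\alpha)=\epsilon(\sigma(\alpha))$. Our lower bounds therefore hold for every output function.

We need two properties of $\epsilon$. First, it is non-decreasing in each $\sigma_i$. Indeed, lowering $\sigma_i$ amounts to revealing a part of $z_i$, and $\Lambda$ is concave. Second, there is a constant $k_T>0$ such that

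$$\epsilon(\sigma)\ge k_T\max_i\sigma_i.\tag{7}$$

To prove this for $K=1$, choose a Lebesgue density point of each of the sets $\{T=\pm1\}$. For small $\sigma$, the function $p(h)$ equals $1/2$ somewhere between these two points. Since $|dp/dh|\le1/(\sqrt{2\pi}\sigma)$, we have $\Lambda(p)\ge0.1$ on an interval of length $2\sigma$, where the density of $h$ is bounded below. Hence $\liminf_{\sigma\to0}\epsilon/\sigma>0$.

For general $K$, lower all $\sigma_j$ with $j\ne i$ to zero. By relevance, $T$ is a non-constant function of $v_i$ for a set of values of the other fields having positive probability. Fatou's lemma then gives Eq. (7) for small $\sigma_i$, and monotonicity extends it to all $\sigma_i$.

The student of Ref. [6] outputs $T(u)$. If all $R_i\ge0$, this costs at most a factor of two. The vectors $u$ and $v$ can be generated independently from a common vector having overlaps $\sqrt{R_i}$ with both. The error of $T(u)$ is therefore $2\langle p(1-p)\rangle$ at these larger overlaps, which is at most $2\epsilon(\sigma)$.

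The quantity to be determined is

$$C_K=\inf_T\ \inf_{\rm rules}\ \limsup_{\alpha\to\infty}\alpha\,\epsilon_g(\alpha).\tag{8}$$

Below, $\phi$ and $\Phi$ denote the standard Gaussian density and distribution function, and $H=1-\Phi$.

## III. PERCEPTRON WITH AN ARBITRARY TRANSFER FUNCTION

In this section $K=1$ and $0<\sigma<1$. We put $x=h/\sigma$ and $\beta(w)=[1+T(\sigma w)]/2$, so that

$$p(x)=\int\beta(x+z)\phi(z)\,dz,\qquad g=\Big\langle\frac{p'^2}{p(1-p)}\Big\rangle.\tag{9}$$

The function $p$ is analytic and non-constant, and $0<p<1$. With $I(p)=\phi(\Phi^{-1}(p))$ we have

$$|p'|\le I(p)\le\sqrt{p(1-p)},\qquad\frac{p'^2}p\le p''+p.\tag{10}$$

The first inequality is the bound of Bakry and Ledoux [10]. It holds because, for given $p$, the integral $p'=\int z\beta(x+z)\phi(z)dz$ is extremal when $\beta$ is the indicator of a half line. The other two follow from the Cauchy–Schwarz inequality, using $p''+p=\int z^2\beta(x+z)\phi(z)dz$ for the last. In terms of $\psi=\Phi^{-1}(p)$, the first inequality reads $|\psi'|\le1$.

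We first work on an interval $[x_1,x_2]$ with uniform weight. We shall allow a remainder

$$\mathcal R=2I(p(x_1))+2I(p(x_2)).$$

### A. Bound on the gain

We begin by bounding the gain that can accompany a given amount of error. Define

$$G=\frac1{\phi(0)}\int_{-\infty}^0\frac{\phi^2}{\Phi H}\,d\psi
=\frac1{\sqrt{2\pi}}\int_{-\infty}^\infty\frac{e^{-\psi^2}}{H(\psi)}\,d\psi=2.26\ldots.\tag{11}$$

Appendix B shows that $G>2$ and that $\phi^2/(\Phi^2H)$ is decreasing on $(-\infty,0]$.

Cut $[x_1,x_2]$ at the finitely many zeros of $p'$ and of $p-1/2$. On each piece $p$ is monotonic. By the symmetry $\beta\to1-\beta$ we may assume that $p\le1/2$ on the piece under consideration. There are two cases.

(I) *The piece has an end where $p=1/2$.* Then $\psi$ runs over an interval $[\psi_0,0]$, and $|\psi'|\le1$ gives

$$\int\frac{p'^2\,dx}{p(1-p)}\le\int_{\psi_0}^0\frac{\phi^2}{\Phi H}\,d\psi,\qquad
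\int p\,dx\ge\int_{\psi_0}^0\Phi\,d\psi.$$

The ratio of the right-hand sides is the mean of $\phi^2/(\Phi^2H)$ over $[\psi_0,0]$ with weight $\Phi$. It is at most the mean over $(-\infty,0]$, which equals $G$ because $\int_{-\infty}^0\Phi=\phi(0)$.

(II) *The piece has no such end.* Then $p'$ vanishes at both ends, except possibly at $x_1$ or $x_2$. By Eq. (10),

$$\int\frac{p'^2\,dx}{p(1-p)}\le2\int\frac{p'^2}p\,dx\le2\int p\,dx+2\int p''\,dx.$$

The last terms of all such pieces add up to at most $\mathcal R$.

Since $G>2$, summing over the pieces gives

$$\int_{x_1}^{x_2}\frac{p'^2\,dx}{p(1-p)}\le G\int_{x_1}^{x_2}\Lambda(p)\,dx+\mathcal R.\tag{12}$$

The comparison with a half line in case (I) follows an idea used by Neeman [11] to estimate surface areas. Case (II) covers reversed regions too narrow for the student to resolve.

### B. Bound on the decrease of the error

We next control how fast the error can fall when the overlap improves. This time we cut the interval only at the zeros of $p-1/2$, and again assume $p\le1/2$ on the piece.

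If $p=1/2$ at both ends, then $\int p''dx\le\int p\,dx$. This is proved in Appendix B by solving a linear extremal problem for $\beta$.

If $p=1/2$ at exactly one end, the other end is $x_1$ or $x_2$. Let $\psi_0<0$ be the value of $\psi$ there. Equation (10) gives

$$\int p''dx\le\phi(0)+\phi(\psi_0),\qquad
\int p\,dx\ge\int_{\psi_0}^0\Phi\,d\psi\ge\phi(0)-\phi(\psi_0).$$

The first integral thus exceeds the second by at most $2\phi(\psi_0)$, which is the contribution of this end to $\mathcal R$.

If $p\ne1/2$ at both ends, the piece is the whole interval and $\int p''dx\le\mathcal R$. Altogether,

$$\int_{x_1}^{x_2}{\rm sgn}(\tfrac12-p)\,p''\,dx\le\int_{x_1}^{x_2}\Lambda(p)\,dx+\mathcal R.\tag{13}$$

A related fact is the subadditivity of Gaussian noise sensitivity [12], which compares an angle with its integer multiples. Here we need a differential statement about the error of the best output function.

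### C. Learning curve

We now restore the Gaussian weight. The variable $x$ has the density $P(x)=\nu\phi(\nu x)$, where $\nu=\sigma/\sqrt{1-\sigma^2}$. Apply Eqs. (12) and (13) to $[-r,r]$, multiply by $-P'(r)$ and integrate over $r>0$. The integrals become averages, and the remainder becomes

$$2\nu^2\langle|x|I(p)\rangle\le2\nu\sqrt{\langle p(1-p)\rangle}\le2\nu\sqrt\epsilon.$$

The level set $p=1/2$ has measure zero, so we may differentiate Eq. (6) under the integral over $h$. At fixed $h$, the heat equation gives $\sigma\,\partial p/\partial\sigma=p''$. The operator $\sigma\,\partial/\partial\sigma$ applied to the logarithm of the density of $h$ gives at most $\nu^2$. Therefore

$$g\le G\epsilon+2\nu\sqrt\epsilon,\qquad
0\le\sigma\frac{d\epsilon}{d\sigma}\le(1+\nu^2)\epsilon+2\nu\sqrt\epsilon.\tag{14}$$

By Eq. (7), $\nu\sqrt\epsilon=o(\epsilon)$ as $\sigma\to0$. Thus for each $\eta>0$ there is a $\sigma_0$ such that, whenever $\sigma<\sigma_0$, Eqs. (5) and (14) give

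$$\frac d{d\alpha}\frac1{\epsilon_g}=\frac\sigma{\epsilon^2}\frac{d\epsilon}{d\sigma}\,\frac{dt}{d\alpha}\le(1+\eta)\frac G2.$$

Whenever $\sigma\ge\sigma_0$, we have $1/\epsilon_g\le1/\epsilon(\sigma_0)$. It follows that $1/\epsilon_g\le{\rm const}+(1+\eta)G\alpha/2$ for all $\alpha$. We have proved the following.

**Theorem 1.** *For $K=1$, every measurable non-constant transfer function and every on-line rule satisfy*

$$\liminf_{\alpha\to\infty}\alpha\epsilon_g\ge\frac2G=\frac{2\sqrt{2\pi}}{\int_{-\infty}^\infty d\psi\,e^{-\psi^2}/H(\psi)}=0.883\ldots.\tag{15}$$

This is the constant attained in Refs. [3,6], so $C_1=2/G$. The theorem allows infinitely many wedges, and decision boundaries with no regularity at all.

## IV. TEACHERS WITH REVERSED ISLANDS

For one field, a small reversed region does not repay the errors it causes. With many fields the balance changes. An example that falls in a small reversed ball causes one error, but reveals all $K$ teacher fields to high precision. We exploit this by providing such balls on every scale.

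### A. Construction

Fix $K$ and a parameter $\tau\ge4$, and put $L=\frac12\ln K$. We start from the simple perceptron

$$T_0(v)={\rm sgn}(v_1+\dots+v_K),$$

which has $KN$ weights. For integer $j\ge1$, let $Q_j$ be the cube with center $-(1/j,\dots,1/j)$ and side $1/(4j^2)$. These cubes are disjoint and lie in the region $T_0=-1$.

Divide $Q_j$ into $n_j^K$ equal cubic cells, where $n_j=\lfloor e^{j-j/(K\tau)}\rfloor$. At the center of each cell place a ball, called an *island*. Its radius $r_j$ and the side $d_j$ of the cell satisfy

$$r_j=\sqrt K\,e^{-j},\qquad d_j\ge\frac{e^{j/(K\tau)}}{4j^2}\,e^{-j}.\tag{16}$$

The union $A_j$ of these islands is the $j$th *layer*. We keep the layers $j\ge j_0$, with $j_0$ large enough that $r_j<d_j/4$ for all of them. Define $T_\tau=+1$ on the islands and $T_\tau=T_0$ elsewhere.

The cubes approach the origin, where the Gaussian density is largest. Let $M$ be $(2\pi)^{-K/2}$ times the volume of a ball of radius $\sqrt K$. The probability $M_j$ and the Gaussian surface area $\mathcal S_j$ of $A_j$ then obey

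$$(1-o(1))Me^{-j/\tau}\le M_j\le Me^{-j/\tau},\qquad
\mathcal S_j\le\frac K{r_j}Me^{-j/\tau}=Me^{L+j-j/\tau}.\tag{17}$$

By increasing $j_0$ we make the total probability of the islands as small as we wish. In particular we arrange that $\langle yv_i\rangle>0$, so that every field is relevant. The function $T_\tau$ is symmetric under permutations of the fields.

In the rest of this section $t\to\infty$, with $K$, $\tau$ and $j_0$ fixed.

We first estimate the error. Suppose that $R_i>0$ and $\sigma_i\le e^{-t}$ for all $i$. Let $S_t$ be $T_\tau$ with the layers $j>t-L$ erased, and let the student output $S_t(u)$. The erased layers have total probability at most $(\tau+1)Me^{(L-t)/\tau}$.

The probability that $S_t(u)\ne S_t(v)$ is non-increasing in each $R_i$, as the Hermite expansion shows. We may therefore take all $\sigma_i=e^{-t}$. Ledoux's inequality [13] states that two standard Gaussian vectors with correlation $\cos\theta$ are separated by a smooth set with probability at most $\sqrt{2/\pi}\,\theta$ times its Gaussian surface area. For large $t$ this probability is at most

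$$e^{-t}\Big[\phi(0)+\sum_{j\le t-L}\mathcal S_j\Big]\le\phi(0)e^{-t}+\frac{Me^{(L-t)/\tau}}{1-e^{-3/4}}.$$

Since $1/(1-e^{-3/4})<1.9$, we obtain for large $t$

$${\rm Prob}\big(S_t(u)\ne y\big)\le(\tau+3)\,Me^{(L-t)/\tau}.\tag{18}$$

We next show that the student can recognize islands smaller than his own uncertainty. Suppose that all $\sigma_i$ equal $\sigma$, with $e^{-t}\le\sigma\le e^{-t+\sqrt t}$. Let $A$ be the union of the layers with $t\le j\le t+\tau^2$. By Eq. (17), for large $t$,

$${\rm Prob}(v\in A)\ge(1-o(1))Me^{-t/\tau}\int_1^{\tau^2}e^{-x/\tau}dx\ge(\tau-1.1)Me^{-t/\tau}.\tag{19}$$

Call an example a *hit* if $y=+1$ and $|h-c|\le t\sigma$ for the center $c$ of an island of $A$. By Eq. (16), these layers have $r_j\le t\sigma/2$ and $d_j>4t\sigma$ for large $t$. The ball of radius $2t\sigma$ about $c$ therefore lies in a single cell, and $c$ is unique.

It follows that, if $|z|\le t/2$, an example is a hit exactly when $v\in A$, and $c$ is then the center of the island containing $v$. The exceptional event $|z|>t/2$ contributes $O(e^{-t^2/9})$ to the average of any quantity bounded by a fixed polynomial in $t$ and $|z|$.

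### B. On-line learning

Take $\sigma=e^{-t}$. As a trial function in Eq. (5), use the vector $F=(c-h)/\sigma$ on hits and $F=0$ otherwise. This moves the student's fields toward the center of the island, much as the modified AdaTron rule of Ref. [6] moves the field to the nearest boundary.

On a hit, $z-F=(v-c)/\sigma$. We also have $\mathbb E[z_i^2|v]=1-\sigma^2+\sigma^2v_i^2$. Hence

$$\sum_ig_i\ge\big\langle|z|^2-|z-F|^2\big\rangle
\ge K\sum_{t\le j\le t+\tau^2}M_j\big[1-\sigma^2-e^{2(t-j)}\big]-O(e^{-t^2/9}).$$

The gains are equal by symmetry, and $\sum_{j\ge t}e^{2(t-j)}<1.2$. Using Eqs. (17) and (19), we find for large $t$

$$g_i\ge(\tau-3)Me^{-t/\tau}.\tag{20}$$

Start now from $R_i=0$ and $l_i=1$. A short period of Hebbian learning, $f_i=y$, produces equal positive overlaps, because initially $dR_i/d\alpha=\langle yv_i\rangle>0$. Then switch to the optimal rule, for which all $t_i$ remain equal and $dt/d\alpha=g_i/2$. Since

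$$g_i\ge\langle yz_i\rangle^2=\sigma^2\langle yv_i\rangle^2,$$

we have $t\to\infty$. From some time on, Eq. (20) gives

$$\frac d{d\alpha}e^{t/\tau}\ge\frac{(\tau-3)M}{2\tau}.\tag{21}$$

Combining this with Eq. (18), we arrive at the following result.

**Theorem 2.** *For every $K\ge1$ and $\tau\ge4$, the teacher $T_\tau$ is learned from zero overlap by an on-line rule with*

$$\limsup_{\alpha\to\infty}\alpha\epsilon_g\le2\tau\,K^{1/(2\tau)}\,\frac{\tau+3}{\tau-3}.\tag{22}$$

*In particular, the choice $\tau=\frac12\ln K$ for large $K$ gives $C_K\le e\ln K+O(1)$.*

With $\tau=8$ the bound is $35.2K^{1/16}$, which is below $0.883K$ for all $K\ge52$.

The two main factors in Eq. (22) have a simple meaning. The layers that supply information have total probability about $2\tau/\alpha$. A layer ceases to be fully informative at $\sigma\approx r_j/\sqrt K$, but continues to cause errors until $\sigma\approx r_j/K$. This delay of $L$ in the variable $t$ costs the factor $e^{L/\tau}=K^{1/(2\tau)}$.

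### C. Off-line learning

A student who stores the hits can avoid the factor $2\tau$. Fix $\eta>0$. For large $\alpha$ define $t$ by

$$\alpha(\tau-3)Me^{-t/\tau}=1+\eta.\tag{23}$$

The estimates below hold with probability tending to one as $N\to\infty$, and $o(1)$ refers to the subsequent limit $\alpha\to\infty$.

Run the preceding on-line rule until $\sigma=e^{-t+\sqrt t}$. By Eq. (21), this uses a fraction $o(1)$ of the $\alpha N$ examples. Freeze the vectors ${\bf J}_i$ and store the hits among the remaining examples. The student computes $h$ from the limiting value of $R_i$, which makes no difference as $N\to\infty$. By Eqs. (19) and (23), the number $n$ of hits is at least $(1+\eta)N$.

The missing part of the teacher is ${\bf b}_i={\bf B}_i-R_i{\bf J}_i/l_i$. Estimate it by the vector $\hat{\bf b}_i\perp{\bf J}_i$ that minimizes

$$\sum_{\rm hits}\big(\hat{\bf b}_i\cdot{\bf x}_i+h_i-c_i\big)^2.$$

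At $\hat{\bf b}_i={\bf b}_i$ the residuals are $v_i-c_i$. Their mean square over the hits is at most $(1+o(1))Ke^{-2t}$.

Write the $n\times(N-1)$ design matrix in an orthonormal basis of ${\bf J}_i^\perp$ beginning with ${\bf b}_i/|{\bf b}_i|$. Its first column consists of the values of $z_i$ and has mean square $1+o(1)$. Its other columns are independent standard Gaussian vectors, independent of the first, since hits are selected using only $u$ and $v$. A random rotation of $\mathbb R^n$ and a rescaling of the first column by $1+o(1)$ therefore turn it into a standard Gaussian matrix.

The smallest singular value of such a Gaussian matrix is at least $\sqrt n-\sqrt N-x$ with probability at least $1-e^{-x^2/2}$ [14]. The least-squares error is at most the norm of the residual vector divided by the smallest singular value. Consequently

$$|\hat{\bf b}_i-{\bf b}_i|\le\Gamma e^{-t},\qquad\Gamma=\frac{2\sqrt K}{1-(1+\eta)^{-1/2}}.$$

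The new vectors $R_i{\bf J}_i/l_i+\hat{\bf b}_i$ have positive overlaps and $\sigma_i\le\Gamma e^{-t}$. Apply Eq. (18) with $t-\ln\Gamma$ in place of $t$. The error multiplied by $\alpha$ is at most

$$(1+\eta)\,\frac{\tau+3}{\tau-3}\,(\Gamma\sqrt K)^{1/\tau},$$

which tends to $1+\eta$ as $\tau\to\infty$. Since $\eta$ was arbitrary, we conclude as follows.

**Theorem 3.** *For every $K$ and $\eta>0$ there is a $\tau$ with the following property. For all sufficiently large $\alpha$, an off-line student given $\alpha N$ examples of $T_\tau$ has generalization error at most $(1+\eta)/\alpha$, with probability tending to one as $N\to\infty$.*

## V. LOWER BOUND FOR MANY FIELDS

We now show that no shape or arrangement of reversed regions improves the leading term $e\ln K$. The transfer function is again arbitrary, and different fields may be learned at different speeds.

### A. Present gain and future error

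Our aim is to bound the gain at $\sigma$ by the error that remains at a finer resolution $\sigma'$. Let $\mathcal I$ be a set of fields, and let $\rho>1$ and $0<\delta\le1/4$. We shall prove that, if $\sigma_i'\ge\sigma_i/\rho$ for all $i\in\mathcal I$, then

$$(1-\rho^{-2})\sum_{i\in\mathcal I}g_i(\sigma)\le
\Big[(1+8\delta)|\mathcal I|+\frac{9\rho^2}{\delta^2}\Big]\epsilon(\sigma')+\sum_{i\in\mathcal I}\sigma_i^2.\tag{24}$$

The proof does not use relevance. By monotonicity we may take $\sigma_i'=\sigma_i/\rho$ on $\mathcal I$ and $\sigma_i'=0$ elsewhere. Revealing the fields outside $\mathcal I$ can only increase the gains in $\mathcal I$. We may thus condition on those fields, prove the inequality for the remaining ones, and average. It suffices to treat the case in which $\mathcal I$ contains all fields.

Put $\lambda=\sqrt{1-\rho^{-2}}$ and write $z=\lambda\zeta+\zeta'/\rho$, with independent standard Gaussian vectors $\zeta$ and $\zeta'$. Then

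$$h_i'=h_i+\lambda\sigma_i\zeta_i,\qquad v_i=h_i'+\sigma_i'\zeta_i'$$

describe a student at resolution $\sigma'$. Let $q={\rm Prob}(y=+1|h')$, so that $\langle\Lambda(q)\rangle=\epsilon(\sigma')$. Bessel's inequality gives

$$\sum_iq_i^2\le q(1-q)\le\Lambda(q),\qquad
q_i\equiv\sigma_i'\frac{\partial q}{\partial h_i'}=\mathbb E[\zeta_i'{\bf 1}_{y=+1}|h'].\tag{25}$$

We let this finer student make a randomized guess $\xi=\pm1$. Random thresholding of a smoothed function is also used in Refs. [11,15]. Using fresh randomness, set $\xi=+1$ with probability $\sin^2\vartheta(q)$. Here $\vartheta$ rises linearly from $0$ to $\pi/2$ on $[\frac12-\delta,\frac12+\delta]$ and is constant on either side. The conditional error of this guess equals $\Lambda(q)$ outside the interval and is at most $\frac12+\delta$ inside it. Hence

$${\rm Prob}(\xi\ne y)\le(1+8\delta)\epsilon(\sigma').\tag{26}$$

Since $\mathbb E[\zeta|y,h]=\lambda\mathbb E[z|y,h]$, and revealing $\xi$ can only help, we have

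$$\lambda^2\sum_ig_i\le\big\langle\,|\mathbb E[\zeta|y,\xi,h]|^2\big\rangle.\tag{27}$$

We split the right-hand side according to whether the guess is correct.

(I) *Wrong guesses.* By Jensen's inequality these contribute at most $\langle|\zeta|^2{\bf 1}_{\xi\ne y}\rangle$. Given $h'$, the vector $\zeta$ is independent of $(y,\xi)$. The squared correlation of $\zeta_i$ and $h_i'$ is

$$\frac{\lambda^2\sigma_i^2}{1-\sigma_i^2/\rho^2}\le\sigma_i^2.$$

Thus $\mathbb E[\zeta_i^2|h']\le1+\sigma_i^2h_i'^2/\langle h_i'^2\rangle$. The contribution is at most $|\mathcal I|\,{\rm Prob}(\xi\ne y)+\sum_i\sigma_i^2$.

(II) *Correct guesses.* Given $h'$, the event $y=\xi=+1$ has probability $\chi(q)^2$, where $\chi(q)=\sqrt q\sin\vartheta(q)$. The function $\chi$ is Lipschitz and vanishes for $q\le1/4$, and

$$|\chi'|\le1+\frac\pi{4\delta}\le\frac{1+\pi}{4\delta}.$$

Gaussian integration by parts gives $\mathbb E[\zeta_i\chi^2|h]=2\lambda\rho\,\mathbb E[\chi\chi'q_i|h]$. By the Cauchy–Schwarz inequality and Eq. (25), this event contributes

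$$\Big\langle\sum_i\frac{\mathbb E[\zeta_i\chi^2|h]^2}{\mathbb E[\chi^2|h]}\Big\rangle
\le4\rho^2\Big\langle\chi'^2\sum_iq_i^2\Big\rangle\le\frac{9\rho^2}{2\delta^2}\,\epsilon(\sigma'),$$

where $0/0$ is read as zero. The event $y=\xi=-1$ obeys the same bound.

Adding (I) and (II) and using Eq. (26) proves Eq. (24). As long as $\rho^2\ll K$, a large total gain must therefore be paid for by errors that survive a $\rho$-fold improvement in resolution.

### B. Learning curve

Fix $0<\gamma<1$, and choose $\delta\in(0,1/4]$ so small that

$$\kappa\equiv\frac{\gamma(1+9\delta)}{(1-\delta)^2}<1.$$

Put $\rho=K^{(1-\delta)/2}$, and let $K$ be large enough that $(1+8\delta)/(1-\rho^{-2})\le1+9\delta$. Suppose that some teacher and rule satisfy

$$\alpha\epsilon_g\le\gamma e\ln K\qquad\text{for all }\alpha\ge e^{s_0}.\tag{28}$$

We show that this is impossible for large $K$.

Use the time $s=\ln\alpha$ and the speeds $w_i(s)=\alpha g_i/2$, so that $dt_i/ds\le w_i$. For $\omega\ge0$ define the mean excess speed

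$$X(\omega)=\limsup_{s_1\to\infty}\frac1{Ks_1}\sum_i\int_{s_0}^{s_1}(w_i-\omega)_+\,ds.$$

Equations (7) and (28) imply $\sigma_i=O(1/\alpha)$, that is, $t_i\ge s-O(1)$ for every $i$. Therefore

$$1\le X(0)\le\omega+X(\omega).\tag{29}$$

For $D\ge0$, call field $i$ *slow* at time $s$ if $\int_s^{s+D}w_i\le\ln\rho$. A slow field has $\sigma_i(s+D)\ge\sigma_i(s)/\rho$. Set

$$W=\tfrac12(1+9\delta)\gamma e\ln K,\qquad b=9W\delta^{-2}K^{-\delta}.$$

Apply Eq. (24) with $\sigma'=\sigma(s+D)$ to the slow fields that have $w_i(s)>We^{-D}$. Using Eq. (28) at time $s+D$, and $\alpha\sigma_i^2\to0$, we obtain

$$\frac1K\sum_{i\ {\rm slow}}\big(w_i(s)-We^{-D}\big)_+\le b+o(1)\qquad(s\to\infty).\tag{30}$$

For $D=0$ all fields are slow, so $X(W)\le b$.

We now improve this speed limit repeatedly. Given $\omega>0$, choose $D=(1-\delta)(\ln\rho)/\omega$. The inequality $e^{-D}\le1/(eD)$ gives

$$We^{-D}\le\kappa\omega.$$

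A field that is not slow satisfies $\int_s^{s+D}(w_i-\omega)_+>\delta\ln\rho$. For such a field,

$$w_i(s)\le(w_i(s)-\omega)_++\frac\omega{\delta\ln\rho}\int_s^{s+D}(w_i-\omega)_+.$$

The average of the right-hand side over all fields and times has upper limit at most

$$\Big[1+\frac{\omega D}{\delta\ln\rho}\Big]X(\omega)=\frac{X(\omega)}\delta.$$

Adding the contribution (30) of the slow fields, we find

$$X(\kappa\omega)\le b+\frac{X(\omega)}\delta.\tag{31}$$

By induction, $X(\kappa^nW)\le2b\,\delta^{-n}$. Let $n$ be the smallest non-negative integer with $\kappa^nW\le1/2$. Then $n=O(\ln\ln K)$, and Eq. (29) gives

$$1\le\tfrac12+K^{-\delta}(\ln K)^{O(1)},$$

with constants depending only on $\gamma$. This fails for large $K$. Together with Theorem 2, we have established our main result.

**Theorem 4.** *For every $0<\gamma<1$ there is a $K_0$ such that, for $K\ge K_0$, every measurable transfer function with $K$ relevant fields and every on-line rule satisfy $\limsup_{\alpha\to\infty}\alpha\epsilon_g\ge\gamma e\ln K$. Consequently*

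$$\lim_{K\to\infty}\frac{C_K}{\ln K}=e.\tag{32}$$

The iteration (31) is an averaged version of the argument behind the classical $1/e$ criterion for differential equations with delay [16]. The delay is here $\frac12\ln K$ to leading order, the same as for the islands.

## VI. CONCLUSION

We have optimized the on-line learning curve over the transfer function as well as the learning rule. For a single field, the coefficient $0.883$ found for the reversed wedge cannot be improved by any transfer function. For many fields, reversed islands reduce the coefficient from $0.883K$ to $(e+o(1))\ln K$, and no teacher does better to leading order. If the student is required to output $T(u)$, as in Ref. [6], the optimal coefficient lies between $(e-o(1))\ln K$ and $(2e+o(1))\ln K$. Theorem 3 shows that the logarithm disappears when examples may be stored.

The lower bounds concern rules of the form (2), described by Eq. (3), with non-overlapping receptive fields. The improvement by islands is asymptotic: our estimates take effect only when $\ln\alpha$ is large compared with $K\tau^2$. We have not determined $C_K$ at any fixed $K\ge2$, and we have not proved that the off-line coefficient $1$ is optimal for large $K$.

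## APPENDIX A: THE THERMODYNAMIC LIMIT

We recall the standard argument [17] leading to Eq. (3). Suppose that $f_i$ is measurable, piecewise continuous in $\alpha$ with finitely many switching times, and bounded by a polynomial in $|u|$ on bounded time intervals. One example changes $l_iR_i$ by $f_iv_i/N$, and changes $l_i^2$ by

$$\frac{2l_if_iu_i}N+\frac{f_i^2|{\bf x}_i|^2}{N^2}.$$

On compact subsets of $\{l_i>0,\ |R_i|<1\}$, these increments have conditional means $\langle f_iv_i\rangle/N$ and $\langle2l_if_iu_i+f_i^2\rangle/N+O(N^{-2})$. Their variances are $O(N^{-2})$. The averages are Lipschitz in the order parameters there, since they are integrals against a non-degenerate Gaussian density. Doob's and Gronwall's inequalities then give convergence in probability to the solution of Eq. (3), uniformly on bounded time intervals.

The Hebbian rule meets these conditions. So does the optimal rule, evaluated along its deterministic trajectory once $R_i>0$. Indeed, Jensen's inequality gives

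$$\exp\big(\tfrac14\mathbb E[|z|^2|y,h]\big)\le\frac{2^{K/2}}{{\rm Prob}(y|h)}.$$

Each label occupies a bounded set of positive volume, so $-\ln{\rm Prob}(y|h)=O(1+|h|^2)$, locally uniformly in $\sigma$. The optimal weight function thus grows at most linearly in $|u|$.

## APPENDIX B: DERIVATION OF THE INEQUALITIES USED IN SEC. III

**(I) The constant $G$ exceeds two.** The quantity $(2\Phi(x)-1)^2$ is the Gaussian probability of a square in the plane. For $x\ne0$ it exceeds the probability $1-e^{-x^2/2}$ of the inscribed disk. Hence $4\Phi H<e^{-x^2/2}$, or $\phi^2/(\Phi H)>4\phi(0)\phi$. Integration over $x<0$ gives $G>2$.

**(II) The ratio $\phi^2/(\Phi^2H)$ is decreasing on $(-\infty,0]$.** Its logarithmic derivative at $-x$, for $x\ge0$, is

$$2x-\frac{2\phi(x)}{H(x)}+\frac{\phi(x)}{\Phi(x)}\le2\Big[x+\phi(x)-\frac{\phi(x)}{H(x)}\Big].$$

It suffices to show that $\phi/(x+\phi)-H>0$. This function tends to zero at infinity. Its derivative is

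$$\frac{\phi\,(\phi^2+2x\phi-1)}{(x+\phi)^2},$$

which is negative because $\phi^2<0.16$ and $2x\phi<0.49$. The function is therefore positive.

**(III) If $p=1/2$ at both ends of an interval, then $\int(p-p'')dx\ge0$ over that interval.** Translate the interval to $[-d,d]$. From Eq. (9),

$$\int_{-d}^d(p-p'')\,dx=\int\beta(w)k(w)\,dw,\qquad\int\beta(w)k_0(w)\,dw=1,$$

where

$$k_0(w)=\phi(d-w)+\phi(d+w),$$

$$k(w)=\int_{-d}^d\phi(x-w)\,dx+(d-w)\phi(d-w)+(d+w)\phi(d+w).$$

The ratio

$$\frac{k(w)}{k_0(w)}=d-w\tanh(dw)+\int_0^de^{(d^2-x^2)/2}\,\frac{\cosh(xw)}{\cosh(dw)}\,dx$$

is even and decreases with $|w|$. Among all $0\le\beta\le1$ with $\int\beta k_0=1$, the integral $\int\beta k$ is therefore smallest for the indicator of a set $\{|w|>w_0\}$.

Put $x_\pm=w_0\pm d$. The constraint becomes $H(x_-)+H(x_+)=1/2$, which forces $0<x_-<x_+$ and gives $H(x_\pm)=\int_0^{x_\mp}\phi$. For this extremal $\beta$ we have $p(x)=H(w_0-x)+H(w_0+x)$, and

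$$\int_{-d}^d(p-p'')\,dx=2\big[x_+H(x_+)-x_-H(x_-)\big]
=2x_-x_+\Big[\frac1{x_-}\int_0^{x_-}\phi-\frac1{x_+}\int_0^{x_+}\phi\Big].$$

The last expression is non-negative because $\phi$ decreases on the positive axis.

## REFERENCES

[1] S. Amari, Neural Networks **6**, 161 (1993).

[2] M. Opper and D. Haussler, Phys. Rev. Lett. **66**, 2677 (1991).

[3] O. Kinouchi and N. Caticha, J. Phys. A **25**, 6243 (1992).

[4] M. Copelli and N. Caticha, J. Phys. A **28**, 1615 (1995).

[5] R. Simonetti and N. Caticha, J. Phys. A **29**, 4859 (1996).

[6] J. Inoue, H. Nishimori and Y. Kabashima, *Generalization ability of a perceptron with non-monotonic transfer function*, arXiv:cond-mat/9705190.

[7] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019).

[8] C. Borell, Z. Wahrsch. Verw. Gebiete **70**, 1 (1985).

[9] G. Kindler, R. O'Donnell and D. Witmer, *Remarks on the most informative function conjecture at fixed mean*, arXiv:1506.03167.

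[10] D. Bakry and M. Ledoux, Invent. Math. **123**, 259 (1996).

[11] J. Neeman, *Testing surface area with arbitrary accuracy*, arXiv:1309.1387.

[12] G. Kindler, N. Kirshner and R. O'Donnell, Israel J. Math. **225**, 71 (2018).

[13] M. Ledoux, Bull. Sci. Math. **118**, 485 (1994).

[14] K. R. Davidson and S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. I (North-Holland, 2001), Theorem II.13.

[15] P. Kothari, A. Nayyeri, R. O'Donnell and C. Wu, in *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms* (2014), p. 1204.

[16] G. Ladas, Applicable Analysis **9**, 93 (1979).

[17] T. G. Kurtz, J. Appl. Probab. **7**, 49 (1970).
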